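\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Linear-quadratic games of backward doubly stochastic differential equations under a small loss of information}
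\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\; We consider linear-quadratic nonzero-sum games of backward doubly stochastic differential equations with constant coefficients, one-dimensional noises and the usual contraction condition. We ask whether an open-loop equilibrium point survives when the common information of the players is slightly reduced. The answer is governed by one infinite block matrix built from the coefficients. We give three conditions on this matrix: for constant observation delays, for arbitrary observation filtrations, and for arbitrary sub-informations. Each condition is sufficient for existence, uniqueness and convergence to the full information equilibrium on short horizons, and on all horizons if there are no lower-order terms. Each is necessary on every horizon. If it fails, then for a generic random benchmark in the payoffs an arbitrarily small loss of information leaves no equilibrium point or, for constant delays, no bounded family of them. The last two conditions are monotonicity conditions and are equivalent to finite-dimensional linear matrix inequalities. Finally, we work out a two-dimensional example whose exceptional parameters form a Cantor set in the first case and intervals in the other two. It contains a game with a unique equilibrium point under full information and none under any delay $\delta\in(0,T)$.

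\section{Introduction}

Players in a differential game rarely learn of a disturbance at the moment it occurs. A full information model is therefore useful only if its equilibrium is close to the equilibrium of players who know slightly less. For games of backward doubly stochastic differential equations (BDSDEs, for short) this can fail, even on an arbitrarily short horizon. We begin with an example.

Let $W$ and $B$ be independent one-dimensional Brownian motions on $[0,T]$. Let $\cF^W_t$ be generated by $W$ on $[0,t]$, and let $\cF^B_{t,T}$ be generated by the increments of $B$ on $[t,T]$. All $\sigma$-fields are completed. The full information at time $t$ is $\cF_t=\cF^W_t\vee\cF^B_{t,T}$. Hui and Xiao \cite{HX} introduced games in which the controls of both players are adapted to a {\it sub-information}, that is, a family of $\sigma$-fields $\cE_t\subseteq\cF_t$. The arXiv version of \cite{HX} offers $\cF_{(t-\delta)^+}$ as an example. This $\sigma$-field contains increments of $B$ before time $t$, so we intersect it with $\cF_t$ and define the {\it constant delay}
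\begin{equation}\label{delay}
\cE^\delta_t=\cF^W_{(t-\delta)^+}\vee\cF^B_{t,T}.
\end{equation}
Consider the two-dimensional BDSDE
\begin{equation}\label{ex-state}
-dY(t)=\Big[\tfrac12Z(t)+\big(v_1(t),v_2(t)\big)^\top\Big]\hat dB(t)-Z(t)dW(t),\qquad Y(T)=\xi,
\end{equation}
where $\hat dB$ denotes the backward It\^o integral. Player $i$ chooses $v_i$ to maximize $J_i$, where
\begin{equation}\label{ex-cost}
\begin{aligned}
J_1&=-\frac12\E\Big[\big(Y_1(0)+\mu Y_2(0)\big)^2+\int_0^Tv_1^2\,dt\Big],\\
J_2&=-\frac12\E\Big[\big(\mu Y_1(0)+Y_2(0)\big)^2+\int_0^Tv_2^2\,dt\Big].
\end{aligned}
\end{equation}
Take $\mu=33/17$ and any $T>0$. Under full information this game has exactly one equilibrium point for every square-integrable $\xi$. For $\xi=W(T)^3(1,-1)^\top$ it has none under $\cE^\delta$, for any $\delta\in(0,T)$. We prove this in Section 4. The purpose of this paper is to determine which linear-quadratic (LQ, for short) games are free of this defect.

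BDSDEs are due to Pardoux and Peng \cite{PP}. Peng and Shi \cite{PS} solved coupled forward-backward doubly stochastic equations under monotonicity conditions, and Han, Peng and Wu \cite{HPW} studied the optimal control of BDSDEs. Zhang and Shi \cite{ZS} constructed equilibrium points of doubly stochastic LQ games, extending Hamad\`ene \cite{Ha}. Hui and Xiao \cite{HX} gave a maximum principle and a verification theorem under a general sub-information, which leave the solvability of the Hamiltonian system to be checked. Zhu and Shi \cite{ZhuS} treated doubly stochastic games with delay in the dynamics.

More is known without the backward noise. Sun and Yong \cite{SY} characterized open-loop equilibria of LQ games by a forward-backward system and a convexity condition. Wang and Yu \cite{WY}, Wang, Xiao and Xiong \cite{WXX} and Zhuang \cite{Zh} solved partial information LQ games of backward or forward-backward equations for particular filtrations and coefficients. Ye and Shi \cite{YS} treated forward games with delayed information, assuming that certain Riccati equations are solvable. For static games, Ui \cite{Ui} showed that monotonicity in the sense of Rosen \cite{Ro} gives uniqueness under every information structure. Miyashita and Ui \cite{MU} proved a converse for undirected linear interactions, where the signals of the agents may be chosen freely. This converse is the closest precedent that we know. In our problem the players share one information, which must be extracted from the given noises and must be arbitrarily close to the full one.

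To our knowledge, no earlier work gives a necessary and sufficient condition on the coefficients for a doubly stochastic game to remain solvable under a loss of information. We give such conditions for three classes of sub-informations. They are necessary on every horizon, and sufficient on short horizons or in the absence of lower-order terms. In particular, a monotonicity condition, which usually serves as a convenient hypothesis, is forced by the mere existence of equilibrium points for all data under all observation filtrations with small lag.

Several ideas are borrowed from other subjects. The separation argument in Lemma \ref{sep} is of the kind used for diagonal stability by Barker, Berman and Plemmons \cite{BBP}. Superposing many shifted copies of a signal to show that a constant multiplier is necessary comes from robust control; see Megretski and Treil \cite{MT} and Shamma \cite{Sh}. The sufficiency proof uses $T$-coercivity \cite{BCZ} and C\'ea's lemma, and Proposition \ref{lmi} uses Willems' required supply \cite{Wi}. Sensitivity to small delays is familiar in the boundary control of wave equations \cite{DLP}. The main new step is Lemma \ref{build}, which turns an algebraic obstruction into a sub-filtration of $W$ by means of products of Gaussian matrices.

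Section 2 formulates the problem and the conditions. In Section 3 we reduce the game to deterministic difference games and prove the necessary and the sufficient conditions. Section 4 works out the example, and Section 5 concludes.

\section{Formulation of the problem}

Let $k=k_1+k_2$, and let $\pi_1,\pi_2$ be the projections of $\R^k$ onto the first $k_1$ and the last $k_2$ coordinates. Denote by $\cH$ the Hilbert space of square-integrable measurable processes $v:[0,T]\times\Omega\to\R^k$ such that $v(t)$ is $\cF_t$-measurable for a.e.\ $t$. For a sub-information $\cE$ put
$$\cU^\cE=\{v\in\cH:\ v(t)\hbox{ is $\cE_t$-measurable for a.e. }t\}.$$
This is a closed subspace, invariant under multiplication by constant matrices. Let $\Pi^\cE$ be the orthogonal projection onto it. Player $i$ controls $\pi_iv$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $|\cdot|$ for Euclidean, Frobenius and $\ell^2$ norms.

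Consider the $\R^m$-valued BDSDE
\begin{equation}\label{state}
-dY=(A_1Y+A_2Z+A_3v)dt+(A_4Y+SZ+Cv)\hat dB-ZdW,\qquad Y(T)=\xi,
\end{equation}
and the performance criteria, for $i=1,2$,
\begin{equation}\label{cost}
J_i(v)=-\frac12\E\Big[\la G_iY(0),Y(0)\ra+\int_0^T\Big(\la K_iY,Y\ra+\la Q_iZ,Z\ra+|\pi_i(v-r)|^2\Big)dt\Big].
\end{equation}
The {\it data} are the terminal value $\xi\in L^2(\cF_T;\R^m)$ and the benchmark $r\in\cH$.

\medskip
\noindent Assumption (H): All coefficients are constant matrices, $G_i,K_i,Q_i$ are symmetric and nonnegative definite, and $\|S\|<1$.

\medskip
\noindent{\it Problem (LQ$_\cE$):}\; Find $u\in\cU^\cE$ such that $J_i(u)\ge J_i(u+\pi_iw)$ for all $w\in\cU^\cE$ and $i=1,2$. Such a $u$ is called an equilibrium point.

\medskip
A positive definite weight on a player's own control reduces to \eqref{cost} by a change of variables, and a separate cost on the opponent's control does not affect equilibrium points. Thus Problem (LQNZB) of \cite{HX}, with $|B_2|<1$, is the case $m=k_1=k_2=1$, $r=0$.

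We call $A_1,\dots,A_4,K_1,K_2$ the {\it lower-order} coefficients. Setting them to zero gives the {\it principal} equation and the principal game. The letter $c$ denotes constants that depend only on the coefficients, while $c_T$ may also depend on $T$.

We use the following results of Pardoux and Peng \cite[Theorem 1.1 and Lemma 1.3]{PP}. Under (H), equation \eqref{state} has a unique $\cF_t$-adapted solution $\cY^{\xi,v}=(Y,Z)$ with $\E\sup_t|Y(t)|^2+\|Z\|^2<\infty$. If $-dY=f\,dt+g\,\hat dB-ZdW$ with square-integrable adapted terms, then
\begin{equation}\label{ito}
\E|Y(s)|^2+\E\int_s^t|Z|^2=\E|Y(t)|^2+\E\int_s^t\big(2\la Y,f\ra+|g|^2\big).
\end{equation}
These statements also apply on $[0,\epsilon]$ with an $\cF_\epsilon$-measurable terminal value, since the increments of $B$ after $\epsilon$ are an independent parameter. Put $\|\cY\|_\epsilon^2=\sup_{t\le\epsilon}\E|Y(t)|^2+\E\int_0^\epsilon|Z|^2$. By \eqref{ito} and Gronwall's inequality, a solution on $[0,\epsilon]$ satisfies
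\begin{equation}\label{apriori}
\|\cY\|_\epsilon\le c\,e^{c\epsilon}\big(\|Y(\epsilon)\|+\|v\|\big).
\end{equation}

We consider four increasing classes of sub-informations:
\begin{itemize}
\item $\mathfrak E_0$ consists of the full information $\cF$;
\item $\mathfrak E_1$ consists of the constant delays \eqref{delay}, $\delta\ge0$;
\item $\mathfrak E_2$ consists of the families $\cG_t\vee\cF^B_{t,T}$, where $\cG_t\subseteq\cF^W_t$ is an increasing filtration, called the observation filtration;
\item $\mathfrak E_3$ consists of all sub-informations.
\end{itemize}
We say that $\cE$ has {\it lag at most $\delta$} if $\cE_t\supseteq\cF^W_{(t-\delta)^+}\vee\cF^B_{(t+\delta)\wedge T,T}$ for all $t$.

Let $\ell^2$ be the space of square-summable sequences $\bu=(u_j)_{j\ge1}$ in $\R^k$. We call $j$ the stage, and constant matrices act stage by stage. Put
$$x_j(\bu)=\sum_{l>j}S^{l-j-1}Cu_l\quad(j\ge0),\qquad\hbox{so that}\quad x_{j-1}=Sx_j+Cu_j.$$
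Define a bounded operator $\bM$ on $\ell^2$ by
\begin{equation}\label{M}
\la\bu,\bM\bw\ra=\la\bu,\bw\ra+\sum_{i=1}^2\Big[\la G_ix_0(\bu),x_0(\pi_i\bw)\ra+\sum_{j\ge1}\la Q_ix_j(\bu),x_j(\pi_i\bw)\ra\Big].
\end{equation}
It does not depend on $T$ or on the lower-order coefficients. For a finite set $F$ of stages, let $\bM_F$ be the corresponding principal block submatrix. Our conditions are as follows.
\begin{itemize}
\item[(C0)] The matrices $\bM_{\{1,\dots,n\}}$, $n\ge1$, have uniformly bounded inverses.
\item[(C1)] The matrices $\bM_F$, with $F$ finite and $1\in F$, have uniformly bounded inverses.
\item[(C2)] There are $D\in\R^{k\times k}$ and $\lambda\ge0$ such that
\begin{equation}\label{mono}
\la D\bw,\bM\bw\ra+\lambda|(\bM\bw)_1|^2\ge|\bw|^2\qquad\hbox{for all }\bw\in\ell^2.
\end{equation}
\item[(C3)] Inequality \eqref{mono} holds for some $D$ with $\lambda=0$.
\end{itemize}
Condition (C3) is strong monotonicity up to a constant multiplier. When $D$ is a positive combination of $\pi_1$ and $\pi_2$, it is a uniform version of Rosen's condition \cite{Ro}. Applying \eqref{mono} to sequences supported in $F$, we see that (C3)$\Rightarrow$(C2)$\Rightarrow$(C1)$\Rightarrow$(C0). Section 4 shows that none of these implications can be reversed.

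\section{Equilibrium points under a loss of information}

\subsection{Reduction to difference games}

For $\cY=(Y,Z)$ and $\cY'=(Y',Z')$ put
$$b_i(\cY,\cY')=\E\Big[\la G_iY(0),Y'(0)\ra+\int_0^T\big(\la K_iY,Y'\ra+\la Q_iZ,Z'\ra\big)dt\Big].$$
By \eqref{apriori}, the formulas
$$\la u,Mw\ra=\la u,w\ra+\sum_ib_i(\cY^{0,u},\cY^{0,\pi_iw}),\qquad
\la\ell_\xi,w\ra=\sum_ib_i(\cY^{\xi,0},\cY^{0,\pi_iw})$$
define a bounded operator $M$ on $\cH$ and an element $\ell_\xi\in\cH$. We write $\cY_0^{\xi,v}$ and $M_0$ for the corresponding objects of the principal game.

\begin{lemma}\label{var}
A process $u\in\cU^\cE$ is an equilibrium point of Problem (LQ$_\cE$) if and only if
\begin{equation}\label{nash}
\la u,\Pi^\cE Mw\ra=\la r-\ell_\xi,w\ra\qquad\hbox{for all }w\in\cU^\cE.
\end{equation}
\end{lemma}
{\it Proof:} Each $J_i$ is concave and quadratic. Hence $u$ is an equilibrium point if and only if the derivative of $J_i$ at $u$ in the direction $\pi_iw$ vanishes for all $w\in\cU^\cE$ and $i=1,2$. Since $\pi_i\cU^\cE\subseteq\cU^\cE$, this is equivalent to the vanishing of the sum of the two derivatives for all $w$, which is \eqref{nash}.\hfill$\Box$

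\medskip
Let $\Delta_n=\{\bt:0<t_1<\dots<t_n<T\}$. For $f\in L^2(\Delta_n)$, extended by zero, define the multiple Wiener integrals
\begin{align*}
I_{n,j}f&=\int f(\bt)\,dW(t_1)\cdots dW(t_j)\,dB(t_{j+1})\cdots dB(t_n),&&0\le j\le n,\\
\Phi_{n,j}f(t)&=\int f(\bt)\big|_{t_j=t}\,dW(t_1)\cdots dW(t_{j-1})\,dB(t_{j+1})\cdots dB(t_n),&&1\le j\le n.
\end{align*}
By the Wiener--It\^o expansion of $L^2(\cF^W_t)\otimes L^2(\cF^B_{t,T})$, every $v\in\cH$ has a unique representation
$$v=\sum_{n\ge1}\sum_{j=1}^n\Phi_{n,j}v^n_j,\qquad\|v\|^2=\sum_{n\ge1}\int_{\Delta_n}|v^n(\bt)|^2d\bt.$$
We call $v^n=(v^n_1,\dots,v^n_n)$ the {\it kernel} of order $n$, and we regard $v^n(\bt)$ as an element of $\ell^2$ by appending zeros. Likewise $\xi=\E\xi+\sum_{n\ge1}I_{n,n}\xi^n$.

\begin{lemma}\label{chaos}
(i) Define $x^n_n=\xi^n$ and $x^n_{j-1}=Sx^n_j+Cv^n_j$ for $1\le j\le n$. The solution $\cY_0^{\xi,v}=(Y,Z)$ of the principal equation satisfies
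$$Z=\sum_{n\ge1}\sum_{j=1}^n\Phi_{n,j}x^n_j,\qquad Y(0)=\E\xi+\sum_{n\ge1}I_{n,0}x^n_0.$$
Consequently $(M_0w)^n(\bt)=\bM_{\{1,\dots,n\}}w^n(\bt)$.

(ii) Put $F_\delta(\bt)=\{1\}\cup\{j:2\le j\le n,\ t_j-t_{j-1}>\delta\}$. Then $v\in\cU^{\cE^\delta}$ if and only if $v^n(\bt)$ is supported in $F_\delta(\bt)$ for all $n$ and a.e.\ $\bt$. On this space, $\Pi^{\cE^\delta}M_0$ multiplies the kernels by $\bM_{F_\delta(\bt)}$.
\end{lemma}
{\it Proof:} (i) Set $t_0=-\infty$, $t_{n+1}=+\infty$ and $\Phi_{n,0}=\Phi_{n,n+1}=0$. Define
$$y_{n,j}f(t)=I_{n,j}(f1_{\{t_j<t<t_{j+1}\}}).$$
For $s<t$ we have, a.e.\ on $\Delta_n$,
$$1_{\{t_j<t<t_{j+1}\}}-1_{\{t_j<s<t_{j+1}\}}=1_{\{s<t_j<t\}}-1_{\{s<t_{j+1}<t\}}.$$
Moreover,
$$I_{n,j}(f1_{\{s<t_j<t\}})=\int_s^t\Phi_{n,j}f\,dW,\qquad I_{n,j}(f1_{\{s<t_{j+1}<t\}})=\int_s^t\Phi_{n,j+1}f\,\hat dB.$$
Indeed, if $f$ is the indicator of a product of disjoint ordered intervals, the two sides of each identity are the same product of increments. Such $f$ span a dense subspace, and both sides are continuous in $f$. Hence
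$$d\,y_{n,j}f=\Phi_{n,j}f\,dW-\Phi_{n,j+1}f\,\hat dB.$$
Since $\|S\|<1$, we have $\sum_j|x^n_j|^2\le c(|\xi^n|^2+|v^n|^2)$. Thus the series for $Z$ and the series $Y=\E\xi+\sum_n\sum_{j=0}^ny_{n,j}x^n_j$ converge in $L^2$. They satisfy $Y(T)=\xi$ and
$$dY=Z\,dW-\sum_n\sum_{j=1}^n\Phi_{n,j}x^n_{j-1}\,\hat dB=Z\,dW-(SZ+Cv)\hat dB.$$
The formulas for $Z$ and $Y(0)$ follow by uniqueness. The formula for $M_0$ follows from the isometry and \eqref{M}.

(ii) The variable $v(t)$ is $\cE^\delta_t$-measurable exactly when all $W$-variables in its expansion lie before $t-\delta$. For the term $\Phi_{n,j}v^n_j$ this is no restriction if $j=1$, and it means $t_{j-1}<t_j-\delta$ if $j\ge2$.\hfill$\Box$

\medskip
So under full information the principal game contains an $n$-stage difference game for every $n$, however small $T$ is. A constant delay switches off the controls at some of the stages.

We next estimate the lower-order terms. Call $w\in\cH$ {\it $(\epsilon,L)$-localized} if each $w^n_j$ vanishes outside $(0,\epsilon)^n$, and $w^n_j=0$ whenever $j>n-L$.

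\begin{lemma}\label{lower}
(i) If $T\le1$, then $\|M-M_0\|\le c\sqrt T$.

(ii) Let $T$ be arbitrary, $0<\epsilon\le T\wedge1$ and $L\ge1$. If $w$ is $(\epsilon,L)$-localized, then
$$\|Mw-M_0w\|\le c_T\big(\sqrt\epsilon+\|S\|^L\big)\|w\|.$$
\end{lemma}
{\it Proof:} Let $\epsilon\le T\wedge 1$. Let $\cY=(Y,Z)$ and $\cY_0$ solve the full and the principal equation on $[0,\epsilon]$, with the same control $v$ and the same terminal value $\zeta$. Their difference $(Y',Z')$ has zero terminal value, drift $f=A_1Y+A_2Z+A_3v$ and $\hat dB$-coefficient $g=A_4Y+SZ'$. We have
$$|g|^2\le\tfrac12(1+\|S\|^2)|Z'|^2+c|Y|^2,\qquad
2\E\int_0^\epsilon|Y'||f|\le\tfrac12\sup_{t\le\epsilon}\E|Y'(t)|^2+2\epsilon\,\E\int_0^\epsilon|f|^2.$$
Inserting these bounds in \eqref{ito} and using \eqref{apriori} gives
\begin{equation}\label{diff}
\|\cY-\cY_0\|_\epsilon\le c\sqrt\epsilon\,(\|\zeta\|+\|v\|).
\end{equation}
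The integral over $[0,\epsilon]$ of the $K_i$-term in $b_i(\cY,\cY')$ is at most $c\epsilon\|\cY\|_\epsilon\|\cY'\|_\epsilon$ in absolute value. Taking $\epsilon=T$ and $\zeta=0$ proves (i).

For (ii), let $u\in\cH$. Both $\cY^{0,\pi_iw}$ and $\cY_0^{0,\pi_iw}$ vanish on $[\epsilon,T]$, so only $[0,\epsilon]$ contributes to $\la u,Mw-M_0w\ra$. Let $\zeta$ be the difference of the $Y$-components of $\cY^{0,u}$ and $\cY_0^{0,u}$ at time $\epsilon$. Then $\|\zeta\|\le c_T\|u\|$. Let $(\tilde Y,\tilde Z)$ solve the principal equation on $[0,\epsilon]$ with zero control and terminal value $\zeta$. By \eqref{diff},
$$\|\cY^{0,u}-\cY_0^{0,u}-(\tilde Y,\tilde Z)\|_\epsilon\le c_T\sqrt\epsilon\|u\|,\qquad
\|\cY^{0,\pi_iw}-\cY_0^{0,\pi_iw}\|_\epsilon\le c\sqrt\epsilon\|w\|.$$
Write $\cY_0^{0,\pi_iw}=(Y^i,Z^i)$. Up to an error of at most $c_T\sqrt\epsilon\|u\|\|w\|$, the quantity $\la u,Mw-M_0w\ra$ therefore equals
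\begin{equation}\label{rest}
\sum_i\E\Big[\la G_i\tilde Y(0),Y^i(0)\ra+\int_0^\epsilon\la Q_i\tilde Z,Z^i\ra dt\Big].
\end{equation}
Condition on $\cF^B_{\epsilon,T}$ and apply Lemma \ref{chaos} on $[0,\epsilon]$. The kernels of $(\tilde Y(0),\tilde Z)$ are $S^{n-j}\zeta^n$, $0\le j\le n$. Those of $(Y^i(0),Z^i)$ are $x_j(\pi_iw^n)$, and they vanish for $j\ge n-L$. By the Cauchy--Schwarz inequality, \eqref{rest} is at most $c\|S\|^L\|\zeta\|\|w\|$ in absolute value.\hfill$\Box$

\subsection{Necessary conditions}

We say that a statement holds for {\it generic} $r$ if it holds on a dense $G_\delta$ subset of $\cH$.

\begin{theorem}[Necessary conditions on every horizon]\label{nec}
Let (H) hold, and let $T>0$ be arbitrary.

(i) Suppose that (C1) fails. Then for every $\xi$ and generic $r$ there are positive delays $\delta_\nu\to0$ such that
$$\inf\big\{\|u\|:\ u\hbox{ is an equilibrium point under }\cE^{\delta_\nu}\big\}\longrightarrow\infty,$$
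where $\inf\emptyset=\infty$.

(ii) Suppose that (C2) fails, and let $\delta>0$. Then there is a filtration $\cG_t\subseteq\cF^W_t$, with $\cG_t=\cF^W_t$ for $t\ge\delta$, which has the following property. For every $\xi$ and generic $r$, there is no equilibrium point under $\cE_t=\cG_t\vee\cF^B_{t,T}$.

(iii) Suppose that (C3) fails, and let $\delta>0$. Then the conclusion of (ii) holds for some sub-information with $\cE_t\supseteq\cF^W_t\vee\cF^B_{(t+\delta)\wedge T,T}$ for all $t$.
\end{theorem}

Parts (ii) and (iii) rest on two lemmas. In both of them we put $l_0=2$ when we assume that (C2) fails, and $l_0=1$ when we assume that (C3) fails.

\begin{lemma}\label{sep}
Suppose that (C2), respectively (C3), fails, and let $0<\eta<1$. There are finitely supported $\bw^1,\dots,\bw^d\in\ell^2$ such that, with $\bz^a=\bM\bw^a$ and
$$\Sigma=\sum_a\sum_{l\ge l_0}w^a_l(w^a_l)^\top,\qquad\Psi=\sum_a\sum_{l\ge l_0}w^a_l(z^a_l)^\top,$$
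we have
\begin{equation}\label{family}
1\le\sum_a|\bw^a|^2\le1+k,\qquad\Sigma\ge\eta I,\qquad|\Psi|\le c\eta,\qquad\sum_a\sum_{l<l_0}|z^a_l|^2\le c\eta.
\end{equation}
\end{lemma}
{\it Proof:} To each finitely supported unit vector $\bw$, with $\bz=\bM\bw$, associate the point
$$\Big(\sum_{l\ge1}w_lz_l^\top,\ \sum_{l<l_0}|z_l|^2\Big)\in\R^{k\times k}\times\R.$$
Suppose that the closed convex hull of these points does not contain $0$. By separation there are $D$ and $\lambda\in\R$ with $\la D\bw,\bz\ra+\lambda\sum_{l<l_0}|z_l|^2\ge1$ for all such $\bw$. We may replace $\lambda$ by $\lambda^+$. Homogeneity and density then give the condition that was assumed to fail.

Hence some finite convex combination of these points has norm at most $\eta^2$. Absorbing the square roots of the weights into the vectors, we get a family with
$$\sum_a|\bw^a|^2=1,\qquad\Big|\sum_a\sum_{l\ge1}w^a_l(z^a_l)^\top\Big|\le\eta^2,\qquad\sum_a\sum_{l<l_0}|z^a_l|^2\le\eta^2.$$
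For this family $|\Psi|\le2\eta$, by the Cauchy--Schwarz inequality. Now add the $k$ sequences whose only nonzero entry is at stage 2 and equals $\sqrt\eta$ times a standard basis vector of $\R^k$. This adds $\eta I$ to $\Sigma$ and $k\eta$ to $\sum_a|\bw^a|^2$. It changes the other two quantities in \eqref{family} by at most $c\eta$.\hfill$\Box$

\medskip
The orthogonality expressed by $\Psi\approx0$ holds only after summing over all stages and all members of the family. We now construct an information under which the players cannot tell these stages and members apart.

\begin{lemma}\label{build}
Suppose that (C2), respectively (C3), fails. Let $0<\epsilon\le T$, $L\ge1$ and $0<\eta<1$. There are $\sigma$-fields $\cE_t\subseteq\cF_t$, $t\in[\epsilon/2,\epsilon)$, and a nonzero $(\epsilon,L)$-localized process $w$ such that, for every extension of this family to a sub-information,
$$w\in\cU^\cE\qquad\hbox{and}\qquad\|\Pi^\cE M_0w\|^2\le c\eta\|w\|^2.$$
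In the case of (C2), $\cE_t=\cG_t\vee\cF^B_{t,T}$ with $\cG_t$ increasing and $\cF^W_{\epsilon/2}\subseteq\cG_t\subseteq\cF^W_t$. In the case of (C3), $\cE_t\supseteq\cF^W_t\vee\cF^B_{\epsilon,T}$.
\end{lemma}
{\it Proof:} Take the family of Lemma \ref{sep}, and choose $h\ge2$ such that all $\bw^a$ are supported in $\{1,\dots,h\}$. Fix an integer $p\ge(2h+L)/\eta$ and put $n=p+h+L$. Divide $[\epsilon/2,\epsilon)$ into consecutive intervals $\Lambda_j=[\tau_{j-1},\tau_j)$, $1\le j\le n$, of equal length. An integer $N\ge d$ will be chosen last. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$.

\smallskip
{\it Step 1: Gaussian matrices.} Divide $\Lambda_j$ into $2^NN!$ equal pieces, labelled by the $N\times N$ signed permutation matrices $O$. Let $\phi_j(t)=|\Lambda_j|^{-1/2}O$ on the piece labelled $O$, and let $\phi_j=0$ outside $\Lambda_j$. The entries of $\phi_j$ are orthogonal in $L^2(0,T)$ and have squared norm $1/N$. Hence the $2n$ matrices
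$$\Gamma_j=\int\phi_j\,dW,\qquad\hat\Gamma_j=\int\phi_j\,dB$$
are independent, and their entries are independent centered Gaussian variables of variance $1/N$. For $1\le b\le j\wedge p$, $1\le a\le d$ and $t\in\Lambda_j$, define the column and row vectors
$$\chi^{b,a}_j=\Gamma_{j-1}\cdots\Gamma_be_a,\qquad\rho(t)=\sqrt N\,e_1^\top\hat\Gamma_n\cdots\hat\Gamma_{j+1}\phi_j(t).$$
Empty products equal $I$. The process $\rho$ is independent of $W$, and $\E\int_{\Lambda_j}\rho^\top\rho\,dt=I$. Thus
\begin{equation}\label{iso}
\E\int_{\Lambda_j}|\rho(t)X|^2dt=\E|X|^2
\end{equation}
for every $\cF^W_T$-measurable matrix $X$ with $N$ rows.

For fixed $j$ the vectors $\chi^{b,a}_j$ are orthonormal in $L^2(\Omega;\R^N)$, because $\E\Gamma_l=0$ and $\E\Gamma_l^\top\Gamma_l=I$. For deterministic $x,y\in\R^N$,
$$\E\big(\la\Gamma_lx,\Gamma_ly\ra-\la x,y\ra\big)^2\le\frac2N|x|^2|y|^2,\qquad\E\la\Gamma_lx,e_a\ra^2=\frac{|x|^2}N.$$
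Conditioning on $\Gamma_1,\dots,\Gamma_{j-2}$ and using induction on $j$, we obtain
\begin{equation}\label{gram}
\E\big|\la\chi^{b,a}_j,\chi^{b',a'}_j\ra-1_{\{(b,a)=(b',a')\}}\big|\le j\sqrt{2/N}.
\end{equation}

\smallskip
{\it Step 2: the process $w$.} Define $f^{b,a}\in L^2(\Delta_{n-b+1})$ by
$$f^{b,a}(t_b,\dots,t_n)=\sqrt N\,e_1^\top\phi_n(t_n)\cdots\phi_b(t_b)e_a.$$
Since the intervals are disjoint and ordered,
$$\Phi_{n-b+1,\,j-b+1}f^{b,a}(t)=1_{\Lambda_j}(t)\rho(t)\chi^{b,a}_j,\qquad b\le j\le n.$$
Let $w$ have the kernel $\sum_af^{b,a}\bw^a$ in order $n-b+1$ for $b=1,\dots,p$, and zero kernels in all other orders. It is $(\epsilon,L)$-localized, because $n-b+1-L>h$. By Lemma \ref{chaos}, $w$ and $M_0w$ vanish outside $[\epsilon/2,\epsilon)$, and for $t\in\Lambda_j$
$$w(t)^\top=\rho(t)X_j,\qquad(M_0w)(t)^\top=\rho(t)X'_j,$$
where
\begin{equation}\label{X}
X_j=\sum_{b\le j\wedge p}\sum_a\chi^{b,a}_j(w^a_{j-b+1})^\top,\qquad
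X'_j=\sum_{b\le j\wedge p}\sum_a\chi^{b,a}_j(z^a_{j-b+1})^\top.
\end{equation}
By \eqref{family}, \eqref{iso} and orthonormality,
\begin{equation}\label{sizes}
\|w\|^2=p\sum_a|\bw^a|^2\ge p,\qquad\E\int_{\Lambda_j}|M_0w|^2dt\le\sum_a|\bz^a|^2\le c.
\end{equation}

\smallskip
{\it Step 3: the information.} In each case we define $N\times k$ random matrices $U_j,U'_j$. We let $R_j$ be the orthogonal projection of $\R^N$ onto the column space of $U_j$.

In the case of (C2), let $j\ge2$ and separate the terms with $b=j$ in \eqref{X}:
$$X_j=\bar X_j+\Gamma_{j-1}U_j,\qquad X'_j=\bar X'_j+\Gamma_{j-1}U'_j.$$
Here $\bar X_j,\bar X'_j$ are deterministic. The matrices $U_j,U'_j$ are given by the sums \eqref{X} over $b\le(j-1)\wedge p$, with $\chi^{b,a}_{j-1}$ in place of $\chi^{b,a}_j$. They are $\cF^W_{\tau_{j-2}}$-measurable. Put $\cG_t=\cF^W_{\tau_0}$ on $\Lambda_1$, and
$$\cG_t=\cF^W_{\tau_{j-2}}\vee\sigma(\Gamma_{j-1}U_j)\qquad\hbox{for }t\in\Lambda_j,\ j\ge2.$$
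This $\sigma$-field lies between $\cF^W_{\tau_{j-2}}$ and $\cF^W_{\tau_{j-1}}$, so $\cG_t$ is increasing and contained in $\cF^W_t$. The process $w$ is adapted to $\cE_t=\cG_t\vee\cF^B_{t,T}$. Given $\cF^W_{\tau_{j-2}}$, the matrices $\Gamma_{j-1}R_j$ and $\Gamma_{j-1}(I-R_j)$ are independent and centered, and $\Gamma_{j-1}R_j$ carries the same information as $\Gamma_{j-1}U_j$. Therefore
$$\E[\rho(t)X'_j\,|\,\cE_t]=\rho(t)\big(\bar X'_j+\Gamma_{j-1}R_jU'_j\big),\qquad t\in\Lambda_j.$$

In the case of (C3), let $U_j=X_j$ and $U'_j=X'_j$. Put $\cE_t=\cF_t$ on $\Lambda_n$, and
$$\cE_t=\cF^W_t\vee\cF^B_{\tau_{j+1},T}\vee\sigma\big(\rho(t)X_j\big)\qquad\hbox{for }t\in\Lambda_j,\ j<n.$$
Again $\cE_t\subseteq\cF_t$ and $w$ is adapted. Given $\cF^W_t\vee\cF^B_{\tau_{j+1},T}$, the row $\rho(t)$ is centered Gaussian. Its covariance is a multiple of $I$, because $\phi_j(t)$ is a multiple of an orthogonal matrix. The same conditioning argument gives
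$$\E[\rho(t)X'_j\,|\,\cE_t]=\rho(t)R_jU'_j,\qquad t\in\Lambda_j,\ j<n.$$

In both cases the process $\E[(M_0w)(t)|\cE_t]$ is jointly measurable and vanishes outside $[\epsilon/2,\epsilon)$. It thus equals $\Pi^\cE M_0w$ for every extension of $\cE$. By \eqref{iso}, for $h\le j\le p$,
\begin{equation}\label{bulk}
\E\int_{\Lambda_j}|\Pi^\cE M_0w|^2dt=\sum_a\sum_{l<l_0}|z^a_l|^2+\E|R_jU'_j|^2.
\end{equation}

\smallskip
{\it Step 4: the limit $N\to\infty$.} Let $h\le j\le p$. In the sums defining $U_j$ and $U'_j$, the stage $l=j-b+1$ runs through $l_0,\dots,j$. This range includes every $l\ge l_0$ at which some $w^a_l$ is nonzero. By \eqref{gram},
$$U_j^\top U_j\to\Sigma,\qquad U_j^\top U'_j\to\Psi,\qquad|U'_j|^2\to\sum_a\sum_{l=l_0}^j|z^a_l|^2\qquad\hbox{in }L^1.$$
On the event that $U_j^\top U_j$ is invertible,
$$|R_jU'_j|^2=\mathrm{tr}\big[(U_j^\top U'_j)^\top(U_j^\top U_j)^{-1}U_j^\top U'_j\big].$$
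So $|R_jU'_j|^2$ converges in probability to $\mathrm{tr}(\Psi^\top\Sigma^{-1}\Psi)$, which is at most $c\eta$ by \eqref{family}. It is dominated by the uniformly integrable sequence $|U'_j|^2$, so its expectation converges as well. For large $N$, therefore, \eqref{bulk} is at most $c\eta$ for all $h\le j\le p$.

There are fewer than $2h+L$ other intervals $\Lambda_j$. Each contributes at most $c$, by \eqref{sizes} and Jensen's inequality. Altogether
$$\|\Pi^\cE M_0w\|^2\le cp\eta+c(2h+L)\le2cp\eta\le2c\eta\|w\|^2.$$
\hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{nec}:} In each case we first find sub-informations $\cE^{(\nu)}$, unit vectors $w_\nu\in\cU^{\cE^{(\nu)}}$ and positive numbers $\theta_\nu\to0$ such that
\begin{equation}\label{null}
\|\Pi^{\cE^{(\nu)}}Mw_\nu\|\le\theta_\nu.
\end{equation}

For (ii) and (iii), put $\epsilon_\nu=2^{-\nu}(\delta\wedge T\wedge1)$, $\nu\ge1$. Apply Lemma \ref{build} with $\epsilon=\epsilon_\nu$, $L=\nu$ and $\eta=2^{-\nu}$, and normalize the resulting process. The intervals $[\epsilon_\nu/2,\epsilon_\nu)$ are disjoint. We thus obtain a single sub-information $\cE$ by taking full information outside their union. It has the form required in (ii) or (iii). In particular, in (ii) the family $\cG_t$ is increasing, because $\cF^W_{\epsilon_\nu/2}\subseteq\cG_t\subseteq\cF^W_{\epsilon_\nu}$ on the $\nu$th interval. Lemma \ref{lower}(ii) gives \eqref{null} with $\cE^{(\nu)}=\cE$.

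For (i), put $\epsilon_\nu=2^{-\nu}(T\wedge1)$. Choose a finite set $F\ni1$ and a unit vector $\bw$ supported in $F$ with $|\bM_F\bw|\le2^{-\nu}$. Put $n=\max F+\nu$ and $\delta_\nu=\epsilon_\nu/(2n)$. Let $V$ be the set of $\bt\in\Delta_n$ with $t_n<\epsilon_\nu$ and $F_{\delta_\nu}(\bt)=F$. It has positive measure, as we see by taking $t_1<\delta_\nu$ and each gap in $(0,\delta_\nu)$ or $(\delta_\nu,2\delta_\nu)$ as required. Let $w_\nu$ have the single kernel $|V|^{-1/2}1_V\bw$, in order $n$. It is $(\epsilon_\nu,\nu)$-localized. Lemmas \ref{chaos}(ii) and \ref{lower}(ii) give \eqref{null} with $\cE^{(\nu)}=\cE^{\delta_\nu}$.

By \eqref{nash} and \eqref{null}, every equilibrium point $u$ under $\cE^{(\nu)}$ satisfies
$$\|u\|\ge|\la r-\ell_\xi,w_\nu\ra|/\theta_\nu.$$
By the Banach--Steinhaus theorem, the right side is unbounded in $\nu$ for generic $r$. This proves (ii) and (iii), and it proves (i) after passing to a subsequence.\hfill$\Box$

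\subsection{Sufficient conditions}

\begin{theorem}[Sufficient conditions on short horizons]\label{suf}
Let (H) and (C$\kappa$) hold for some $\kappa\in\{0,1,2,3\}$. There are $T_0>0$ and $c$, depending only on the coefficients, with the following property. For every $T\le T_0$, every $\cE\in\mathfrak E_\kappa$ and all data, Problem (LQ$_\cE$) has a unique equilibrium point $u^\cE$, and
\begin{equation}\label{cea}
\|u^\cE-u^\cF\|\le c\,\|u^\cF-\Pi^\cE u^\cF\|.
\end{equation}
As $\delta\to0$, the right side tends to zero uniformly over all $\cE$ with lag at most $\delta$. If the lower-order coefficients vanish, these statements hold for every $T$.
\end{theorem}
{\it Proof:} Let $M^\cE$ and $M_0^\cE$ be the restrictions of $\Pi^\cE M$ and $\Pi^\cE M_0$ to $\cU^\cE$. We claim that $M_0^\cE$ has an inverse that is bounded uniformly in $T$ and in $\cE\in\mathfrak E_\kappa$. For $\kappa=0,1$ this follows from Lemma \ref{chaos}.

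Let $\kappa=2$ or $3$, with $\lambda=0$ if $\kappa=3$. Replacing $(D,\lambda)$ by $(2D+sI,2\lambda)$ for a suitable small $s$, we may assume that $D$ is invertible. Applying \eqref{mono} to sequences supported at stage 1 gives
$$\la(D+\lambda\bM_{\{1\}})w_1,\bM_{\{1\}}w_1\ra\ge|w_1|^2,$$
so $D+\lambda\bM_{\{1\}}$ is invertible too.

Let $P$ be the projection on $\cH$ that keeps only stage 1 of each kernel. Its range consists of the processes adapted to $\cF^B_{t,T}$, and so lies in $\cU^\cE$ when $\kappa=2$. In both cases
$$\Theta=D+\lambda PM_0$$
maps $\cU^\cE$ into itself. We check that it is invertible there. For $\kappa=3$ this is clear. For $\kappa=2$ it is triangular with respect to $P\cU^\cE\oplus(I-P)\cU^\cE$, with the invertible diagonal blocks $D+\lambda\bM_{\{1\}}$ and $D$.

Applying \eqref{mono} to each $w^n(\bt)$ and integrating, we get
$$\la\Theta w,M_0^\cE w\ra\ge\|w\|^2,\qquad w\in\cU^\cE.$$
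By the Lax--Milgram theorem, $(\Theta|_{\cU^\cE})^*M_0^\cE$ is invertible. Hence $M_0^\cE$ is invertible, and its inverse has norm at most $\|\Theta\|\le\|D\|+\lambda\|\bM\|$. This proves the claim.

By Lemma \ref{lower}(i) and the Neumann series, $M^\cE$ also has a uniformly bounded inverse when $T$ is small. If the lower-order coefficients vanish, then $M=M_0$ and no restriction on $T$ is needed. Equation \eqref{nash} reads $(M^\cE)^*u=\Pi^\cE(r-\ell_\xi)$, so it has a unique solution. Since $\cF\in\mathfrak E_\kappa$ and $M^*u^\cF=r-\ell_\xi$, we have
$$(M^\cE)^*(u^\cE-\Pi^\cE u^\cF)=\Pi^\cE M^*(u^\cF-\Pi^\cE u^\cF),$$
which gives \eqref{cea}.

Finally, restrict each kernel of $u^\cF$ to the set where all gaps $t_j-t_{j-1}$, $j\ge2$, exceed $\delta$. The resulting process belongs to $\cU^\cE$ for every $\cE$ with lag at most $\delta$. It tends to $u^\cF$ as $\delta\to0$, by dominated convergence.\hfill$\Box$

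\medskip
The two theorems combine as follows.

\begin{corollary}[Exact criteria]\label{equiv}
Let (H) hold and let $\kappa\in\{1,2,3\}$. The following statements are equivalent.

(a) Condition (C$\kappa$) holds.

(b) For all sufficiently small $T$, all $\cE\in\mathfrak E_\kappa$ and all data, there is a unique equilibrium point, and \eqref{cea} holds.

(c) For some $T>0$ and some $\delta>0$, there is at least one equilibrium point for all data and all $\cE\in\mathfrak E_\kappa$ with lag at most $\delta$. If $\kappa=1$, we also require that for fixed data these points can be chosen bounded in $\cH$.
\end{corollary}

Conditions (C2) and (C3) can be checked in finite dimensions. Let $E_{\alpha\beta}$ be the $k\times k$ matrix units. For an array $\bx=(x_{\alpha\beta})$ of vectors in $\R^m$ and for $v\in\R^k$, write
$$D\cdot\bx=\sum_{\alpha,\beta}D_{\alpha\beta}x_{\alpha\beta},\qquad\bx^+=(Sx_{\alpha\beta}+CE_{\alpha\beta}v)_{\alpha,\beta}.$$
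Let $\mathcal R\subseteq\R^{mk^2}$ be the subspace reachable from $0$ by the linear system $\bx\mapsto\bx^+$. Put
\begin{align*}
q(\bx,v)&=\la Dv,v\ra-|v|^2+\sum_i\la Q_i(D\cdot\bx),\pi_i\cdot\bx\ra,\\
q_0(\bx,v)&=\sum_i\la G_i(D\cdot\bx^+),\pi_i\cdot\bx^+\ra+\lambda\Big|v+\sum_iC^\top G_i(\pi_i\cdot\bx^+)\Big|^2.
\end{align*}

\begin{proposition}\label{lmi}
Under (H), inequality \eqref{mono} holds if and only if there is a quadratic form $\mathcal V$ on $\mathcal R$ such that, for all $\bx\in\mathcal R$ and $v\in\R^k$,
\begin{equation}\label{LMI}
\mathcal V(\bx)+q(\bx,v)\ge\mathcal V(\bx^+),\qquad\mathcal V(\bx)+q(\bx,v)+q_0(\bx,v)\ge0.
\end{equation}
These are linear matrix inequalities in $(D,\lambda,\mathcal V)$.
\end{proposition}
{\it Proof:} It suffices to test \eqref{mono} on finitely supported $\bw$. Put $\bx_j=(x_j(E_{\alpha\beta}\bw))_{\alpha,\beta}\in\mathcal R$. Then $\bx_{j-1}$ is the successor of $\bx_j$ under the input $w_j$, and $x_j(D\bw)=D\cdot\bx_j$. By \eqref{M}, $(\bM\bw)_1=w_1+\sum_iC^\top G_ix_0(\pi_i\bw)$. Hence \eqref{mono} reads
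$$(q+q_0)(\bx_1,w_1)+\sum_{j\ge2}q(\bx_j,w_j)\ge0.$$
This follows from \eqref{LMI} by telescoping, since $\bx_j=0$ for large $j$.

Conversely, assume \eqref{mono}. Let $\mathcal V(\bx)$ be the infimum of $\sum_{j\ge2}q(\bx_j,w_j)$ over finitely supported $(w_j)_{j\ge2}$ with $\bx_1=\bx$. The second inequality in \eqref{LMI} holds, so $\mathcal V$ is finite on $\mathcal R$. The first follows by shifting the sequence by one stage and inserting $v$. For each sufficiently large bound on the support, the corresponding infimum is a finite partial minimum of a finite-dimensional quadratic form, and so is a quadratic form on $\mathcal R$. The same is then true of the limit $\mathcal V$.\hfill$\Box$

\begin{corollary}[Scalar state]\label{scalar}
If (H) holds and $m=1$, then (C3) holds. In particular, Problem (LQNZB) of \cite{HX} with $|B_2|<1$ has a unique equilibrium point under every sub-information when $T$ is small enough.
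\end{corollary}
{\it Proof:} By \eqref{M}, $\la\bu,\bM\bw\ra=\la\bu,\bw\ra+\sum_i\la C\bu,\mathbf P_iC\pi_i\bw\ra$, where the $\mathbf P_i$ are bounded nonnegative operators on scalar sequences. Take $\bw=(I+sC^\top C)\bu$ with $s>0$. Each $C\pi_iC^\top$ is a nonnegative number, so
$$\la\bu,\bM\bw\ra\ge|\bu|^2+s|C\bu|^2-c|C\bu||\bu|\ge\tfrac12|\bu|^2$$
for large $s$. Thus (C3) holds with $D$ a large multiple of $(I+sC^\top C)^{-1}$.\hfill$\Box$

\begin{remark}
If $C=0$, then $\bM=I$ and all four conditions hold. This covers the games \eqref{state}--\eqref{cost} without the backward integral. The short-horizon obstructions found here thus arise only when the controls enter the backward noise.
\end{remark}

\section{An example with four different exceptional sets}

In this section we return to the game of the Introduction. We compute its matrix $\bM$, decide the four conditions, and then exhibit a terminal value for which every delay in $(0,T)$ destroys the equilibrium point. By Corollary \ref{scalar}, none of the conditions can fail in a smaller state dimension.

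\medskip
\noindent{\bf Example:} Consider \eqref{ex-state}--\eqref{ex-cost} with $\mu=1+1/\sigma$, where $\sigma>0$, and allow a benchmark $r$ as in \eqref{cost}. There are no lower-order terms, so Theorems \ref{nec} and \ref{suf} both apply for every $T$. The conditions fail exactly on the following sets.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Information&Condition&Values of $\sigma$ for which it fails\\
\hline
full&(C0)&$\{\frac43(1-4^{-n}):n\ge1\}\cup\{\frac43\}$\\
constant delays&(C1)&the Cantor set $\{1+\sum_{j\ge1}a_j4^{-j}:a_j\in\{0,1\}\}$\\
observation filtrations&(C2)&$[1,\frac43]$\\
all sub-informations&(C3)&$(0,\frac43]$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Solution:}

$(i)$ The matrix $\bM$ and conditions (C0), (C1).

Here $S=\frac12I$, $C=I$ and $Q_i=0$. With $\gamma=(2^{1-j})_{j\ge1}$, formula \eqref{M} gives
$$\bM=I+\gamma\gamma^\top\otimes G,\qquad G=G_1\pi_1+G_2\pi_2=\begin{pmatrix}1&\mu\\\mu&1\end{pmatrix}.$$
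The matrix $G$ has eigenvalue $2+1/\sigma$ along $(1,1)^\top$ and eigenvalue $-1/\sigma$ along $\vartheta=(1,-1)^\top$. Therefore $\bM=\bM^+\oplus\bM^-$, where $\bM^+\ge I$ and $\bM^-=I-\sigma^{-1}\gamma\gamma^\top$. The symmetric matrix $\bM^-_F$ has the eigenvalue
$$1-\sigma^{-1}\sum_{j\in F}4^{1-j},$$
and its other eigenvalues equal 1. This gives the first two rows of the table.

$(ii)$ Conditions (C2) and (C3).

If $\sigma>|\gamma|^2=\frac43$, then $\bM$ is uniformly positive definite and (C3) holds.

Let $\sigma\le\frac43$. The minimum of $|y|^2$ on the hyperplane $\la\gamma,y\ra=\sigma$ is $\sigma^2/|\gamma|^2\le\sigma$. So there is a scalar sequence $y$ with $\la\gamma,y\ra=|y|^2=\sigma$. For $w_j=y_j\vartheta$ we have $(\bM\bw)_j=(y_j-\gamma_j)\vartheta$, and hence
$$\la D\bw,\bM\bw\ra=\la D\vartheta,\vartheta\ra\la y,y-\gamma\ra=0\qquad\hbox{for every }D.$$
Thus (C3) fails. If $1\le\sigma\le\frac43$, we can also arrange $y_1=1$, by applying the same argument to $(\gamma_j)_{j\ge2}$ and $\sigma-1$. Then $(\bM\bw)_1=0$, and (C2) fails as well.

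If $\sigma<1$ and $z=\bM^-y$ for an arbitrary scalar sequence $y$, then
$$\la y,z\ra=|y|^2-\sigma(y_1-z_1)^2\ge(1-\sqrt\sigma)|y|^2-\frac{\sigma}{1-\sqrt\sigma}z_1^2.$$
So (C2) holds with $D$ a multiple of $I$. This completes the table.

$(iii)$ An explicit game with no equilibrium point.

Let $\sigma=17/16$, that is, $\mu=33/17$. Condition (C0) holds, so the full information game has a unique equilibrium point for all data. Now take $r=0$, $\xi=W(T)^3\vartheta$ and $0<\delta<T$. The set
$$V=\{\bt\in\Delta_3:t_2-t_1<\delta<t_3-t_2\}$$
has positive measure, and $F_\delta=\{1,3\}$ on it. Let $w$ have the single kernel $w^3=1_V(\vartheta,0,\frac14\vartheta)$. By Lemma \ref{chaos}, $w\in\cU^{\cE^\delta}$ and $\Pi^{\cE^\delta}Mw=0$, since $1+\frac1{16}=\sigma$. On the other hand, the kernel of $\xi$ of order 3 is $6\vartheta$, and $x_0(w^3)=\sigma1_V\vartheta$. Hence
$$\la\ell_\xi,w\ra=\int_V\la6S^3\vartheta,\sigma G\vartheta\ra\,d\bt=-\tfrac32|V|\ne0.$$
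So \eqref{nash} has no solution, as claimed in the Introduction.

\begin{remark}
With lower-order terms, the restriction on $T$ in Theorem \ref{suf} cannot be dropped, for a reason already known in deterministic games \cite{Ei}. Keep the weights $G_i$ above and replace \eqref{ex-state} by $-dY=v\,dt-ZdW$. Then $\bM=I$, but the constant process $\vartheta$ satisfies $M\vartheta=(1-T/\sigma)\vartheta$. For $T=\sigma$, $\xi=0$ and $r=\vartheta$ there is no equilibrium point under any sub-information.
\end{remark}

\section{Conclusion}

We have determined when a constant-coefficient LQ game of a BDSDE remains well posed on short horizons under a loss of common information. Constant delays require uniform invertibility of the principal submatrices of $\bM$ that contain the first stage. Observation filtrations and general sub-informations require the monotonicity conditions (C2) and (C3). All three conditions remain necessary on every horizon, and all are strictly stronger than the condition (C0) that suffices under full information on short horizons. For the last two classes, existence for all data under every small loss of information already implies existence and uniqueness, on short horizons, under every loss in the class.

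Our proofs use that $W$ and $B$ are one-dimensional. We have not treated several noises, a controlled forward component as in the general system of \cite{HX}, or an exact criterion on long horizons in the presence of lower-order terms.

\begin{thebibliography}{99}\small
\bibitem{BBP} G.P. Barker, A. Berman and R.J. Plemmons, Positive diagonal solutions to the Lyapunov equations, Linear Multilinear Algebra 5 (1978), 249--256.
\bibitem{BCZ} A.-S. Bonnet-Ben Dhia, P. Ciarlet Jr. and C.M. Zw\"olf, Time harmonic wave diffraction problems in materials with sign-shifting coefficients, J. Comput. Appl. Math. 234 (2010), 1912--1919.
\bibitem{DLP} R. Datko, J. Lagnese and M.P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, SIAM J. Control Optim. 24 (1986), 152--156.
\bibitem{Ei} T. Eisele, Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games, J. Optim. Theory Appl. 37 (1982), 443--468.
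\bibitem{Ha} S. Hamad\`ene, Nonzero sum linear-quadratic stochastic differential games and backward-forward equations, Stochastic Anal. Appl. 17 (1999), 117--130.
\bibitem{HPW} Y. Han, S. Peng and Z. Wu, Maximum principle for backward doubly stochastic control systems with applications, SIAM J. Control Optim. 48 (2010), 4224--4241.
\bibitem{HX} E.C.M. Hui and H. Xiao, Differential games of partial information forward-backward doubly SDE and applications, ESAIM Control Optim. Calc. Var. 20 (2014), 78--94; arXiv:1108.3153.
\bibitem{MT} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993), 301--319.
\bibitem{MU} M. Miyashita and T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.
\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields 98 (1994), 209--227.
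\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, C. R. Math. Acad. Sci. Paris 336 (2003), 773--778.
\bibitem{Ro} J.B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965), 520--534.
\bibitem{Sh} J.S. Shamma, Robust stability with time-varying structured uncertainty, IEEE Trans. Automat. Control 39 (1994), 714--724.
\bibitem{SY} J. Sun and J. Yong, Linear-quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria, Stochastic Process. Appl. 129 (2019), 381--418.
\bibitem{Ui} T. Ui, Bayesian Nash equilibrium and variational inequalities, J. Math. Econom. 63 (2016), 139--146.
\bibitem{WXX} G. Wang, H. Xiao and J. Xiong, A kind of linear quadratic non-zero sum differential game of backward stochastic differential equation with asymmetric information, arXiv:1407.0430.
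\bibitem{WY} G. Wang and Z. Yu, A partial information non-zero sum differential game of backward stochastic differential equations with applications, Automatica 48 (2012), 342--352.
\bibitem{Wi} J.C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321--351.
\bibitem{YS} Y. Ye and J. Shi, Linear-quadratic non-zero sum differential game with asymmetric delayed information, arXiv:2510.21152.
\bibitem{ZS} L. Zhang and Y. Shi, Maximum principle for forward-backward doubly stochastic control systems and applications, arXiv:1005.4129.
\bibitem{ZhuS} Q. Zhu and Y. Shi, Nonzero-sum differential game of backward doubly stochastic systems with delay and applications, Math. Control Relat. Fields 11 (2021), 73--94.
\bibitem{Zh} Y. Zhuang, Non-zero sum differential games of forward-backward stochastic differential delayed equations under partial information and application, arXiv:1702.04883.
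\end{thebibliography}

\end{document}
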